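\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\tcbset{colback=white}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Gradient Descent\\ with Locally Lipschitz Continuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with diminishing step sizes is often applied to nonconvex objectives whose gradients are Lipschitz continuous only locally. For such objectives and matrix-valued step sizes, Patel and Berahas proved that, along bounded iterates, the objective converges, the gradient vanishes, and the subsequential limits form a connected set of stationary points with empty interior. In this work, we give a short, self-contained proof of their results under the same hypotheses. Its key step is that the squared gradient norm can fall by at most a fixed multiple of the fall in the objective. Summing this inequality replaces the usual argument by contradiction about threshold crossings, and bounds the gradient at every sufficiently late iterate. We also obtain their three divergent behaviors from one formula, and show that their hypothesis on the condition numbers of the step sizes cannot be dropped.
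\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient descent with a prescribed schedule of diminishing step sizes requires no evaluations of the objective, which makes it attractive for large problems. Its classical theory assumes a globally Lipschitz continuous gradient \cite{bertsekas,bt}, and many objectives in data science violate this assumption \cite{vp}. Patel and Berahas \cite{pb} analyzed the method under local Lipschitz continuity. Their main result \cite[Theorem 3.9]{pb} describes the subsequential limits of bounded iterates. It rests on two convergence theorems for the objective and the gradient \cite[Theorems 3.5 and 3.7]{pb}.

Their proof has three substantial parts. The first is an upper-bound model that remains valid when a step leaves a given ball. The second passes from a subsequence of vanishing gradients to the whole sequence, using three interlaced sequences of crossing times. The third derives connectedness from a density lemma for real sequences. The second part is the real obstacle, as it is already present in the classical theory (see Section~\ref{sec:literature}).

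We prove all three theorems without these devices. Our contributions are as follows.
\begin{enumerate}
\item We replace the crossing argument with a telescoping sum. The inequality being summed comes from squaring the triangle inequality (see Lemma~\ref{lem:step}).
\item The same sum yields a stronger conclusion: eventually, the squared gradient norm is at most an explicit multiple of the decrease in the objective that is still to come (see \eqref{eq:bound}).
\item As complements to the proof, we give a single smooth construction for the three divergent behaviors found in \cite{pb} (see Proposition~\ref{prop:divergence}). We also show that the main result is false without a bound on the condition numbers of the step sizes, which is left undecided in \cite[\S3.3]{pb} (see Proposition~\ref{prop:conditioning}).
\end{enumerate}

\begin{tcolorbox}
In short, convergence of the objective and of the gradient follows by summing two one-step inequalities. The entire proof of the main result is in Section~\ref{sec:analysis}, and it uses only calculus and compactness.
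\end{tcolorbox}

Section~\ref{sec:gd} fixes the setting and compares earlier proofs with ours. Section~\ref{sec:analysis} proves the three theorems, Section~\ref{sec:divergence} treats divergent iterates, and Section~\ref{sec:conclusion} concludes. The example on condition numbers is in Appendix~\ref{app:conditioning}.

\section{Gradient Descent}\label{sec:gd}

We first recall the problem class and the method from \cite{pb}, and then turn to the existing proof techniques. Throughout, $\norm{\cdot}$ is the Euclidean norm.

\subsection{Optimization Problem}

The goal is to minimize a function $F:\R^p\to\R$ that satisfies two assumptions.

\begin{assumption}\label{as:lower}
$F$ is bounded from below.
\end{assumption}

\begin{assumption}\label{as:lip}
$F$ is differentiable, and every point lies in an open ball on which the gradient, $\dot F$, is Lipschitz continuous.
\end{assumption}

Under Assumption~\ref{as:lip}, $\dot F$ is Lipschitz continuous on every closed ball. Indeed, finitely many of the open balls cover the closed ball, and any segment in it can be cut into pieces that each lie in one of them. So the largest of their Lipschitz constants works.

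\subsection{Gradient Descent with Diminishing Step Sizes}

Starting from any $x_0\in\R^p$, the method computes
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-M_kg_k,\qquad g_k=\dot F(x_k),\qquad k\geq 0.
\end{equation}
We consider the following properties of the step sizes $M_k\in\R^{p\times p}$.

\begin{property}\label{pr:spd}
Each $M_k$ is symmetric and positive definite. We write $\lambda_k$ for its smallest eigenvalue and $\Lambda_k$ for its largest.
\end{property}

\begin{property}\label{pr:diverge}
$\sum_k\lambda_k=\infty$.
\end{property}

\begin{property}\label{pr:diminish}
$\Lambda_k\to0$.
\end{property}

\begin{property}\label{pr:cond}
For some $\kappa\geq1$, $\Lambda_k/\lambda_k\leq\kappa$ for all $k$.
\end{property}

\subsection{Analysis Approaches in the Literature}\label{sec:literature}

The standard descent inequality gives $\sum_k\lambda_k\norm{g_k}^2<\infty$, and hence $\liminf_k\norm{g_k}=0$. This reasoning is associated with Zoutendijk \cite{zoutendijk}, and we retain it. There are two established ways to continue from there to $g_k\to0$.

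The first supposes that $\norm{g_k}$ travels between two positive thresholds infinitely often. One defines the times at which the crossings begin and end, bounds the step sizes spent on each crossing from below, and contradicts the convergence of the series. This is the approach of \cite[Proposition 1.2.4]{bertsekas}, \cite{bt} and \cite{pb}. Its most economical versions isolate the argument in a lemma on sequences or an abstract convergence theorem \cite{mairal,orabona,lm}, whose proof then contains the crossings. See \cite{buck,weissmann} for recent treatments of scalar diminishing step sizes.

The second is due to Bottou \cite{bottou}; see also \cite[Corollary 4.12]{bcn}. It applies a second Taylor estimate, now to the function $\norm{\dot F}^2$, and deduces that $\norm{g_k}^2$ converges because its positive increments are summable. This avoids crossings. However, it was designed for stochastic gradients, and it assumes higher derivatives of $F$ and square-summable step sizes. Neither is available here.

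Our proof is closest to the second approach, to which it owes the idea of following the increments of $\norm{g_k}^2$. We bound how far this quantity can \emph{fall}, and we bound it by the fall in $F$ itself. No second Taylor estimate and no lemma on sequences is then needed. The ingredients are familiar. For instance, the scalar form of \eqref{eq:triangle} below is used in \cite{buck} to show that nonsummable step sizes are necessary. Also, \eqref{eq:gradient} implies the eventual monotonicity of $F-\norm{\dot F}^2/(2L\kappa)$ along the iterates, and this function is a forward--backward envelope of $F$ in the sense of \cite{stp}. We have not found them combined into the proof given here.

Finally, it is a classical theorem of Ostrowski \cite[Theorem 26.1]{ostrowski} that a bounded sequence in $\R^p$ with vanishing increments has a connected set of subsequential limits. We include a short proof so that nothing is imported.

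\section{Global Convergence Analysis}\label{sec:analysis}

We now prove the main result of \cite{pb} and the two theorems leading to it. There are four steps.
\begin{enumerate}
\item In Section~\ref{sec:step}, we derive two inequalities for a single iteration.
\item In Section~\ref{sec:objective}, we sum the first to show that the objective converges and that a subsequence of the gradients vanishes.
\item In Section~\ref{sec:gradient}, we sum the second to show that the whole sequence of gradients vanishes.
\item In Section~\ref{sec:topology}, we deduce the properties of the subsequential limits.
\end{enumerate}

\subsection{Two Relationships for a Single Step}\label{sec:step}

The first inequality below is the usual descent inequality. The second is the one that shortens the analysis.

\begin{lemma}\label{lem:step}
Let $M_k$ be symmetric and positive definite, and let $x_{k+1}$ be given by \eqref{eq:gd}. Suppose $\dot F$ is $L$-Lipschitz on a ball containing $x_k$ and $x_{k+1}$, and $L\Lambda_k\leq1$. Then
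\begin{align}
\lambda_k\norm{g_k}^2&\leq 2\,[F(x_k)-F(x_{k+1})],\label{eq:descent}\\
\norm{g_k}^2-\norm{g_{k+1}}^2&\leq 2L\frac{\Lambda_k}{\lambda_k}\,[F(x_k)-F(x_{k+1})].\label{eq:gradient}
\end{align}
\end{lemma}

\begin{proof}
Let $s=M_kg_k$. In an orthonormal eigenbasis of $M_k$, we see that $\norm{s}^2\leq\Lambda_k\,g_k^\intercal s$ and $g_k^\intercal s\geq\lambda_k\norm{g_k}^2$. Hence,
\begin{equation}\label{eq:taylor}
F(x_k)-F(x_{k+1})=\int_0^1\dot F(x_k-ts)^\intercal s\,dt
\geq g_k^\intercal s-\frac L2\norm{s}^2
\geq\lambda_k\Big(1-\frac{L\Lambda_k}{2}\Big)\norm{g_k}^2,
\end{equation}
which gives \eqref{eq:descent}. Next, by the triangle inequality,
\begin{equation}\label{eq:triangle}
\norm{g_{k+1}}\geq\norm{g_k}-L\norm{s}\geq(1-L\Lambda_k)\norm{g_k}\geq0.
\end{equation}
Squaring yields $\norm{g_k}^2-\norm{g_{k+1}}^2\leq2L\Lambda_k(1-L\Lambda_k/2)\norm{g_k}^2$. Together with \eqref{eq:taylor}, this is \eqref{eq:gradient}.
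\end{proof}

\subsection{Convergence of the Objective}\label{sec:objective}

The convergence theorems in \cite{pb} also cover the sequence stopped on leaving a ball. To state them in full, let $\chi_k^0(R)$ equal $1$ if $\norm{x_j}\leq R$ for all $j\leq k$, and $0$ otherwise.

\begin{theorem}[{\cite[Theorem 3.5]{pb}}]\label{thm:objective}
Let Assumptions~\ref{as:lower} and \ref{as:lip} and Properties~\ref{pr:spd}--\ref{pr:diminish} hold. For every $R\geq0$, $F(x_k)\chi_k^0(R)$ has a finite limit and $\liminf_k\norm{g_k}\chi_k^0(R)=0$. If the iterates are bounded, then $F(x_k)$ has a finite limit, $F_\infty$, and $\liminf_k\norm{g_k}=0$.
\end{theorem}

\begin{proof}
Either $\chi_k^0(R)$ is eventually $0$, and the claims about it are trivial, or it is identically $1$ and the iterates are bounded. So it suffices to treat bounded iterates.

Let $L>0$ be a Lipschitz constant for $\dot F$ on a closed ball containing the iterates, and choose $K$ such that $L\Lambda_k\leq1$ for all $k\geq K$. By \eqref{eq:descent}, $F(x_k)$ is nonincreasing for $k\geq K$. Being bounded from below, it has a finite limit $F_\infty$. Summing \eqref{eq:descent},
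\[
\sum_{k\geq K}\lambda_k\norm{g_k}^2\leq2\,[F(x_K)-F_\infty]<\infty.
\]
Since $\sum_k\lambda_k=\infty$, this forces $\liminf_k\norm{g_k}=0$.
\end{proof}

\subsection{Convergence of the Gradient}\label{sec:gradient}

Under Property~\ref{pr:cond}, the factor in \eqref{eq:gradient} can be replaced with the constant $2L\kappa$, and then both sides telescope.

\begin{theorem}[{\cite[Theorem 3.7]{pb}}]\label{thm:gradient}
Let Assumptions~\ref{as:lower} and \ref{as:lip} and Properties~\ref{pr:spd}--\ref{pr:cond} hold. Then, in addition to the conclusions of Theorem~\ref{thm:objective}, $\norm{g_k}\chi_k^0(R)\to0$ for every $R\geq0$. If the iterates are bounded, then $g_k\to0$.
\end{theorem}

\begin{proof}
As before, it suffices to treat bounded iterates, and we keep the same $L$ and $K$. For $j>k\geq K$, summing \eqref{eq:gradient} from $k$ to $j-1$ gives
\[
\norm{g_k}^2\leq\norm{g_j}^2+2L\kappa\,[F(x_k)-F(x_j)].
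\]
Take the limit infimum over $j$. By Theorem~\ref{thm:objective},
\begin{equation}\label{eq:bound}
\norm{g_k}^2\leq2L\kappa\,[F(x_k)-F_\infty],\qquad k\geq K,
\end{equation}
and the right-hand side tends to zero.
\end{proof}

\begin{remark}
For scalar step sizes, \eqref{eq:bound} has the form of the familiar bound $\norm{\dot F(x)}^2\leq2L[F(x)-\inf F]$ for globally Lipschitz gradients, but with a local constant $L$ and with $F_\infty$ in place of $\inf F$. It holds with equality for $F(x)=Lx^2/2$ on $\R$ and $\kappa=1$.
\end{remark}

\subsection{Topological Properties of the Iterates}\label{sec:topology}

We can now prove the main result. Its second, fourth and fifth statements are quick consequences of what precedes them, and for these we argue as in \cite{pb}.

\begin{theorem}[{\cite[Theorem 3.9]{pb}}]\label{thm:main}
Let Assumptions~\ref{as:lower} and \ref{as:lip} and Properties~\ref{pr:spd}--\ref{pr:cond} hold. Suppose the iterates are bounded, and let $\mathcal C$ be the set of their subsequential limits. Then
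\begin{enumerate}
\item $\mathcal C$ is closed;
\item $\dot F$ vanishes on $\mathcal C$;
\item $\mathcal C$ is connected;
\item $\mathcal C$ contains no nonempty open set; and
\item $\mathcal C$ is a single point or is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\mathcal C=\bigcap_n\overline{\{x_k:k\geq n\}}$ is closed, and it is nonempty because the iterates are bounded. Since $g_k\to0$ and $\dot F$ is continuous, $\dot F$ vanishes on $\mathcal C$.

For the third statement, suppose $\mathcal C$ is the union of disjoint, nonempty, closed sets $A$ and $B$. The continuous function $h(x)=\dist(x,A)-\dist(x,B)$ is negative on $A$ and positive on $B$. Thus $h(x_k)$ takes each sign infinitely often, so $h(x_k)\leq0<h(x_{k+1})$ for infinitely many $k$. Along a subsequence of these indices, $x_k$ converges to some $z\in\mathcal C$. So does $x_{k+1}$, because $\norm{x_{k+1}-x_k}\leq\Lambda_k\norm{g_k}\to0$. Hence $h(z)=0$, which is impossible for $z\in A\cup B$.

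For the fourth statement, a nonempty open subset of $\mathcal C$ would contain some iterate $x_k$. Then $g_k=0$, the iterates would never move again, and $\mathcal C=\{x_k\}$ would have empty interior. The fifth statement holds because a nonempty, finite, connected subset of $\R^p$ is a point.
\end{proof}

\section{The Divergence Regime}\label{sec:divergence}

Without boundedness, the objective need not converge and the gradient need not vanish. This is shown in \cite[\S4 and Appendices D, E]{pb} by three objectives assembled from seven-piece building blocks, and that construction is developed further in \cite{vp}. The idea there is to choose the iterates first and fit the objective to them. We keep this idea and carry it out with standard bump functions, so that no junctions have to be checked.

\subsection{Construction of the Objective Function}

Let $m_k>0$ be any scalar step sizes with $m_k\to0$ and $\sum_km_k=\infty$. Choose values $v_k\geq0$ and slopes $d_k>0$ such that $t_k=\sum_{j<k}m_jd_j\to\infty$. Take pairwise disjoint closed intervals $I_k$, centered at $t_k$, with positive radius at most $1/d_k$. Let $\phi_k:\R\to[0,1]$ be infinitely differentiable, supported in $I_k$, and equal to $1$ near $t_k$. Define
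\begin{equation}\label{eq:construction}
F(x)=\Big(1-\sum_k\phi_k(x)\Big)x^2+\sum_k\phi_k(x)\,[v_k-d_k(x-t_k)].
\end{equation}

\subsection{Behavior of Gradient Descent on the Objective Function}

\begin{proposition}\label{prop:divergence}
The function \eqref{eq:construction} satisfies Assumptions~\ref{as:lower} and \ref{as:lip}. With $x_0=0$ and $M_k=m_k$, gradient descent gives $x_k=t_k\to\infty$, $F(x_k)=v_k$ and $g_k=-d_k$.
\end{proposition}

\begin{proof}
A bounded set meets only finitely many $I_k$, so $F$ is infinitely differentiable. We have $F(x)\geq\min\{x^2,v_k-1\}$ on $I_k$ and $F(x)=x^2$ outside these intervals, so $F\geq-1$. Near $t_k$, $F(x)=v_k-d_k(x-t_k)$. Therefore, $x_k=t_k$ implies $F(x_k)=v_k$, $g_k=-d_k$ and $x_{k+1}=t_k+m_kd_k=t_{k+1}$. The result follows by induction.
\end{proof}

Table~\ref{tab:divergence} lists choices that produce the three behaviors in \cite{pb}. In its last row, $d_k$ decreases to zero, so $t_{k+1}\geq d_k(m_0+\dots+m_k)=1/d_k\to\infty$, as required.

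\begin{table}[ht]
\centering
\caption{Three divergent behaviors obtained from \eqref{eq:construction}.}\label{tab:divergence}
\begin{tabular}{llll}
\toprule
$v_k$ & $d_k$ & $F(x_k)$ & $|g_k|$\\
\midrule
$k$ & $1$ & tends to $\infty$ & equals $1$\\
$(1+(-1)^k)k$ & $1$ & $\liminf=0$, $\limsup=\infty$ & equals $1$\\
$k$ & $(m_0+\dots+m_k)^{-1/2}$ & tends to $\infty$ & tends to $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorems of Patel and Berahas, under their hypotheses, from two inequalities for a single step. The first shows that the gradient is small infinitely often. The second shows that the gradient cannot become small without a corresponding fall in the objective. Once the objective has nearly reached its limit, the gradient must therefore already be small, which is the content of \eqref{eq:bound}. Appendix~\ref{app:conditioning} shows that Property~\ref{pr:cond} cannot simply be removed from this argument. We leave open which weaker conditions on the matrices $M_k$ can replace it.

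\appendix

\section{Unbounded Condition Numbers Allow Nonstationary Limit Points}\label{app:conditioning}

Example 3.8 of \cite{pb} shows that one step of the proof there fails without Property~\ref{pr:cond}. Here we show that the conclusions of Theorems~\ref{thm:gradient} and \ref{thm:main} can fail as well. This appendix is not used in Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:conditioning}
Let $F(u,v)=e^{uv}$, which satisfies Assumptions~\ref{as:lower} and \ref{as:lip}, and let $x_0=(1,1)$. There are step sizes satisfying Properties~\ref{pr:spd}--\ref{pr:diminish} for which the iterates stay in $(0,1]^2$ and have $(1,0)$ as a subsequential limit, although $\dot F(1,0)=(0,1)$.
\end{proposition}

\begin{proof}
We first show that the iterates can be steered. Let $y,z\in(0,1]^2$ with $y_1y_2>z_1z_2$, and let $\epsilon>0$. We claim that finitely many steps of \eqref{eq:gd}, with symmetric positive definite matrices of norm at most $\epsilon$, lead from $y$ to $z$ within $(0,1]^2$.

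The smooth curve $\gamma(t)=(y_1^{1-t}z_1^t,\,y_2^{1-t}z_2^t)$, $t\in[0,1]$, joins $y$ to $z$ in $(0,1]^2$. The product of its coordinates has a negative derivative, so $(F\circ\gamma)'\leq-2c$ for some $c>0$. For $\delta=1/N$ and $t\in\{0,\delta,\dots,1-\delta\}$, put $g=\dot F(\gamma(t))$ and $s=\gamma(t)-\gamma(t+\delta)$. Uniformly in $t$, and for all large integers $N$,
\[
\norm{s}\leq C\delta
\quad\text{and}\quad
g^\intercal s=-\delta\,(F\circ\gamma)'(t)+O(\delta^2)\geq c\delta,
\]
where $C=\max\norm{\gamma'}$. As in quasi-Newton updates, the symmetric matrix
\[
M=\frac{ss^\intercal}{g^\intercal s}+\delta\Big(I-\frac{gg^\intercal}{\norm{g}^2}\Big)
\]
satisfies $Mg=s$, so the step with this matrix takes $\gamma(t)$ to $\gamma(t+\delta)$. Both terms are positive semidefinite, the kernel of the second is spanned by $g$, and $g^\intercal Mg>0$. Thus $M$ is positive definite. Its norm is at most $(C^2/c+1)\delta$, and the claim follows by taking $N$ large.

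We now build the iterates in stages $n=1,2,\dots$. Stage $n$ starts at $(a_n,a_n)$ with $0<a_n\leq1$, where $a_1=1$. First, take $n$ steps with the matrix $I/(3n)$. Each multiplies the current point $(a,a)$ by $1-e^{a^2}/(3n)\in(0,1)$, so we arrive at $(b_n,b_n)$ with $0<b_n<a_n$. Then, use the claim with $\epsilon=1/n$ to move to $(1,b_n^2/2)$, and from there to $(b_n/2,b_n/2)$. This is possible because $b_n^2>b_n^2/2>b_n^2/4$. Set $a_{n+1}=b_n/2$.

Stage $n$ has finitely many steps, contributes at least $1/3$ to $\sum_k\lambda_k$, and has $\Lambda_k\leq1/n$ throughout. Hence, Properties~\ref{pr:spd}--\ref{pr:diminish} hold. Finally, $b_n\leq2^{1-n}$, so the iterates $(1,b_n^2/2)$ converge to $(1,0)$.
\end{proof}

\end{document}
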